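# Sharp Error Bounds for One-Pass Combinations of a Countable Family of Nonexpansive Mappings in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_1,S_2,\dots$ be nonexpansive self-maps of a Hilbert space with nonempty common fixed point set $\mathcal F$. We determine how well the residual of one nonexpansive mapping $T$, built by a formula with fixed coefficients that evaluates each $S_k$ once, can control the individual residuals. For $N$ mappings, the best constant in $\max_k\|x-S_kx\|^2\le 2\kappa\|x-Tx\|\,d(x,\mathcal F)$ is $(4/\pi^2)\log^2N+O(\log N)$, whereas convex combinations and $W$-mappings need $\kappa\ge N$. For a countable family, under the summability condition of Aoyama et al., nonincreasing weights $w_k$ can replace $1/\kappa$, up to a constant factor, exactly when $w_k\log^2k\to0$. We deduce residual estimates for the general composite iterative method.

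## 1. Introduction and Main Results

Throughout, $H$ is a real Hilbert space, $I$ is its identity mapping, and $\operatorname{Fix}(T)$ is the fixed point set of $T:H\to H$. Nonexpansive means Lipschitzian with constant $1$. A finite or countable family $\{S_k\}$ of nonexpansive self-maps of $H$ is called *consistent* if $\mathcal F=\bigcap_k\operatorname{Fix}(S_k)\neq\emptyset$. We write $d(x,\mathcal F)$ for the distance from $x$ to $\mathcal F$.

Whenever an iteration is discussed, $f:H\to H$ is a contraction with constant $\alpha\in(0,1)$, and $F:H\to H$ is $L$-Lipschitzian and $\eta$-strongly monotone. The parameters satisfy
$$0<\mu<2\eta/L^2,\qquad \tau=\mu(\eta-\mu L^2/2),\qquad \gamma>0,\qquad \nu:=\tau-\gamma\alpha>0 .$$
In particular $\tau\le 1/2$. Building on Jung [2] and Tian [3], Wang [1] studied the general composite method
$$y_n=\alpha_n\gamma f(x_n)+(I-\alpha_n\mu F)T_nx_n,\qquad x_{n+1}=(1-\beta_n)y_n+\beta_nT_ny_n. \tag{1.1}$$
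Here the nonexpansive mappings $T_n$ obey two conditions of Aoyama et al. [4]:
$$\sum_{n=1}^\infty\sup_{z\in B}\|T_{n+1}z-T_nz\|<\infty\quad\text{for every bounded }B\subset H, \tag{1.2}$$
$$\operatorname{Fix}(T)=\bigcap_{n=1}^\infty\operatorname{Fix}(T_n)\ne\emptyset,\quad\text{where } Tz=\lim_{n\to\infty} T_nz. \tag{1.3}$$
We need the following case of Wang's result.

**Theorem 1.1** (see [1, Theorem 1.2]). *Assume (1.2) and (1.3). Let $\alpha_n,\beta_n\in(0,1)$ have summable differences, with $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\limsup\beta_n<1$. Then (1.1) converges strongly to the point $q\in\operatorname{Fix}(T)$ with $\langle(\mu F-\gamma f)q,q-z\rangle\le0$ for all $z\in\operatorname{Fix}(T)$.*

An arbitrary consistent family has to be converted into such a sequence $\{T_n\}$, and [1] describes two conversions. One uses convex combinations $\sum_k c_kS_k$ [4, 5]. The other uses the $W$-mappings of Takahashi and Shimoji [6],
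$$W_{N+1}=I,\qquad W_k=\xi_kS_kW_{k+1}+(1-\xi_k)I\quad(k=N,\dots,1),\qquad T=W_1,$$
and their limit as $N\to\infty$. Both evaluate each $S_k$ once, and for suitable parameters both give $\operatorname{Fix}(T)=\mathcal F$.

The iteration makes $\|x-Tx\|$ small, but the quantities of interest are the residuals $\|x-S_kx\|$. We therefore ask for the largest weights $w_k$ such that, for every Hilbert space and every consistent family,
$$w_k\|x-S_kx\|^2\le 2\|x-Tx\|\,d(x,\mathcal F)\qquad\text{for all }x\text{ and all }k. \tag{1.4}$$

Both conversions force $\sum_kw_k\le1$, whatever their parameters in $[0,1]$. To see this, take $H=\mathbb R$ and $x=1$, and let all unspecified mappings be $I$. For a convex combination, $S_k=-I$ gives $w_k\le c_k$. For a $W$-mapping, $S_k=S_{k+1}=-I$ gives $T=(1-2\Xi_k+2\Xi_{k+1})I$, where $\Xi_k=\xi_1\cdots\xi_k$ and, for a finite family, $\Xi_{N+1}=0$. Hence $w_k\le\Xi_k-\Xi_{k+1}$.

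The closest earlier result that we know is due to Sulaver [7, Theorem 3.1]. For finite $W$-mappings and $p\in\mathcal F$ it states that
$$\sum_k\omega_k\|x-S_kx\|^2\le4\big(\|x-p\|^2-\|Tx-p\|^2\big),$$
with explicit weights satisfying $\sum\omega_k\le1$. In this summed form the total weight must stay bounded, as the choice $S_k=-I$ for all $k$ shows. We shall see that the separate bounds (1.4) allow far larger weights, and we find the exact limit.

A *one-pass rule* of length $N$ consists of real numbers $a_{kj}$ and $b_j$, of any sign. It assigns to $S_1,\dots,S_N$ the mapping $T$ given by
$$z_k=x+\sum_{j<k}a_{kj}(S_jz_j-z_j)\quad(1\le k\le N),\qquad Tx=x+\sum_{j=1}^Nb_j(S_jz_j-z_j). \tag{1.5}$$
After renumbering, this covers every formula that uses affine combinations with fixed coefficients and evaluates each $S_k$ once. The rule is *admissible* if $T$ is nonexpansive for all Hilbert spaces and all nonexpansive $S_k$. Its *constant* is the least $\kappa\le\infty$ for which (1.4) always holds with $w_k=1/\kappa$.

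Convex combinations and $W$-mappings thus have $\kappa\ge N$. The usual estimate for products of averaged mappings, with relaxation parameter of order $N^{-1/2}$, gives $\kappa=O(\sqrt N)$. Put
$$\Lambda_N=\frac2\pi\log\frac{2N+1}3,\qquad h_N=\sum_{j=1}^N\frac1j .$$

**Theorem 1.2.** *Let $N\ge2$.*

1. *Every admissible one-pass rule of length $N$ has $\kappa\ge\Lambda_N^2$.*
2. *The harmonic rule*
$$z_k=\frac xk+\sum_{j=1}^{k-1}\frac{S_jz_j}{(k-j)(k-j+1)},\qquad Tx=\frac1{h_N}\sum_{j=1}^N\frac{S_jz_j}{N+1-j} \tag{1.6}$$
*is admissible and has $\kappa\le(4/\pi^2)\log^2N+O(\log N)$.*
3. *For each integer $t\ge1$ there is $c_t>0$ such that the following holds for all large $N$. If an admissible one-pass rule is applied to a fixed list in which each of $S_1,\dots,S_N$ occurs at most $t$ times, then (1.4) with $w_k=1/\kappa$ requires $\kappa\ge c_t\log^2N$.*

The best constant for one-pass rules is therefore $(4/\pi^2)\log^2N+O(\log N)$. A bounded number of extra evaluations of each mapping does not change its order. For countable families the answer is as follows.

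**Theorem 1.3.** *For a nonincreasing sequence of positive numbers $w_k$, the following are equivalent.*

1. *$w_k\log^2k\to0$.*
2. *There are $c>0$ and admissible one-pass rules, the $n$th applied to $S_1,\dots,S_n$ in some order, with the following property. For every Hilbert space and every consistent family, the resulting mappings $T_n$ satisfy (1.2), and their limit satisfies (1.4) with weights $cw_k$.*

In statement 2, condition (1.3) is automatic, because
$$\mathcal F\subset\bigcap_n\operatorname{Fix}(T_n)\subset\operatorname{Fix}(T)\subset\mathcal F .$$

The sufficiency rests on a second construction, which arranges a $W$-mapping along a balanced binary tree. Let $N=2^d$ and $\varepsilon=1/(d+2)$. For each dyadic subinterval $J$ of $\{1,\dots,N\}$ define
$$U_J=\varepsilon I+(1-\varepsilon)Y_J,\qquad Y_{\{k\}}=S_k,\qquad Y_J=U_{J''}U_{J'}\quad(|J|>1), \tag{1.7}$$
where $J'$ and $J''$ are the left and right halves of $J$. We call $U=U_{\{1,\dots,N\}}$ the *dyadic mapping*. Its evaluation takes $O(N)$ vector operations and stores $O(d+1)$ vectors.

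For a countable family, let $U_m$ be the dyadic mapping of the $S_k$ with $2^{m-1}\le k<2^m$, and let $V_m=U_m\cdots U_1$. Given numbers $1=\delta_1\ge\delta_2\ge\cdots>0$ tending to $0$, put
$$T_n=\delta_{m+1}I+\sum_{i=1}^m(\delta_i-\delta_{i+1})V_i\qquad(2^m-1\le n<2^{m+1}-1). \tag{1.8}$$
The points $V_ix$ are computed successively, so (1.8) is an admissible one-pass rule.

**Proposition 1.4.** *Let the family be consistent, $p\in\mathcal F$ and $x\in H$.*

1. *If $N=2^d$ and $D=\|x-p\|^2-\|Ux-p\|^2$, then*
$$\|x-Ux\|^2\le(d+1)D,\qquad \max_{k\le N}\|x-S_kx\|^2\le3(d+2)(4d+1)D .$$
2. *The mappings (1.8) satisfy (1.2). Their limit satisfies (1.4) with $w_k=\delta_m/(15m^2)$ for $2^{m-1}\le k<2^m$.*

We now return to the iteration.

**Theorem 1.5.** *In parts 1 and 3, let the family be consistent, $p\in\mathcal F$, $\alpha_n=2/(2+\nu n)$ and $\beta_n=\beta\in(0,1)$. The constant $C$ depends only on $f,F,\gamma,\mu,\beta,x_1$ and $p$.*

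1. *For $N\ge2$ mappings, let every $T_n$ be the mapping (1.6). Then (1.1) satisfies*
$$\max_{k\le N}\|x_n-S_kx_n\|\le \frac{C\log N}{\sqrt n}\qquad(n\ge1).$$
2. *Fix an admissible one-pass rule of length $N\ge2$ and any $\alpha_n,\beta_n\in[0,1]$. Use this rule at every step of (1.1), with $F=I$, $\gamma=\mu=1$ and $f\equiv x_1$. For every sufficiently large $n$ there are linear nonexpansive mappings $S_k$ of $\mathbb R^2$ and a unit vector $x_1$ such that*
$$\max_{k\le N}\|x_n-S_kx_n\|\ge\frac{\Lambda_N}{3\sqrt n}.$$
3. *For a countable family, use (1.8) with $\delta_m=1/m$. Then $x_n$ converges strongly to the point $q\in\mathcal F$ of Theorem 1.1. Moreover, each interval $[n,2n)$ contains an index $j$ such that*
$$\|x_j-S_kx_j\|\le \frac{C\log^2(k+1)}{\sqrt n}\qquad\text{for all }k\le n/2 .$$

For comparison, consider $n$ sweeps of cyclic projections onto $N\ge3$ affine subspaces. Evron et al. [8] showed that, for large $n$, the mean squared residual can be of order at least $N/n$. Part 1 bounds the largest squared residual by $O(\log^2N/n)$ for arbitrary nonexpansive mappings. Our lower bounds concern fixed coefficients only; they say nothing about methods that choose their steps adaptively.

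Several tools below are borrowed. The logarithm comes from the triangular matrix of ones, whose factorization norm was studied in [9, 10]. Lemma 2.3 is the standard trace norm argument for that matrix (see [11]) with a rank-one correction. The dyadic splitting is the device of the Rademacher–Menshov theorem [12]. Counting evaluations in formulas with fixed coefficients follows Ryu's frugal splittings [13]. Triangular truncation has also been used to analyze Kaczmarz's method [14]. As far as we know, the rules (1.6)–(1.8) and the reduction of the optimal error bound to the triangular matrix are new.

## 2. Proof of the Main Results

We first collect some standard facts. For $u,v,x,p\in H$ and $s\in[0,1]$,
$$\|su+(1-s)v\|^2=s\|u\|^2+(1-s)\|v\|^2-s(1-s)\|u-v\|^2, \tag{2.1}$$
$$\|x-p\|^2-\|Tx-p\|^2\le2\langle x-Tx,x-p\rangle\le2\|x-Tx\|\,\|x-p\|. \tag{2.2}$$

**Lemma 2.1** (see [1, Lemma 2.1]). *For $0<s<1$, the mapping $I-s\mu F$ is Lipschitzian with constant $1-s\tau$.*

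Let $u_k\in\mathbb R^N$ be the indicator vector of $\{k,\dots,N\}$, and let $\Delta$ be the matrix with columns $u_1,\dots,u_N$. We write $s_1\ge s_2\ge\cdots$ for singular values and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm.

**Lemma 2.2** (see [11] and [15, Chapter 3]). *One has*
$$s_j(\Delta)=\Big(2\sin\frac{(2j-1)\pi}{4N+2}\Big)^{-1}.$$
*If $A-A'$ has rank at most one, then $s_j(A')\ge s_{j+1}(A)$. Moreover, $\sum_js_j(BB')\le\|B\|_{HS}\|B'\|_{HS}$.*

The next three lemmas underlie all our lower bounds. In them, $N\ge2$.

**Lemma 2.3.** *Let $Q$ be a positive semidefinite quadratic form on $\mathbb R^N$ with $Q(u_k)\le\rho$ for all $k$, and let $\ell$ be a linear functional. Then some $v\in\ker\ell$ satisfies $\|v\|_\infty=1$ and $\Lambda_N^2Q(v)\le4\rho$.*

*Proof.* Let $\sigma=\min\{Q(v):v\in\ker\ell,\ \|v\|_\infty=1\}$. We may assume $\sigma>0$. Let the columns $B_i$ of a matrix $B$ form a $Q$-orthonormal basis of $\ker\ell$. Writing $Q(\cdot,\cdot)$ for the associated bilinear form, put $\Pi v=\sum_iQ(v,B_i)B_i$. Then $\Pi\Delta=BB'$ with $B'_{ik}=Q(u_k,B_i)$.

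By Bessel's inequality, each column of $B'$ has squared length at most $\rho$. For every Euclidean unit vector $c$ we have $Q(Bc)=1$, hence $\|Bc\|_\infty^2\le1/\sigma$. So each row of $B$ has squared length at most $1/\sigma$.

Since $I-\Pi$ vanishes on $\ker\ell$, it has rank at most one. Lemma 2.2 now gives
$$N\sqrt{\rho/\sigma}\ge\sum_js_j(\Pi\Delta)\ge\sum_{j=2}^Ns_j(\Delta)\ge\frac{2N+1}\pi\sum_{j=2}^N\frac1{2j-1}\ge\frac N2\Lambda_N .$$
Thus $\Lambda_N^2\sigma\le4\rho$. ∎

Let $e_1=(1,0)$. Call a smooth mapping $G=(G_1,G_2):\mathbb R^N\to\mathbb R^2$ a *response* if $G(0)=e_1$, $\|G\|\le1$, $G_1$ is even and $G_2$ is odd. A response has expansions
$$1-\|G(\theta)\|^2=Q(\theta)+O(|\theta|^4),\qquad G_2(\theta)=\ell(\theta)+O(|\theta|^3), \tag{2.3}$$
where $Q$ is a positive semidefinite quadratic form and $\ell$ is linear.

**Lemma 2.4.** *Let $G$ be a response with $Q(u_k)\le\rho$ for all $k$. Suppose that $w\ge0$ and*
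$$4w\sin^2\theta_k\le2\|e_1-G(\theta)\|\qquad\text{for all }\theta\text{ and }k. \tag{2.4}$$
*Then $w\Lambda_N^2\le\rho$.*

*Proof.* Take $v$ from Lemma 2.3 and $k$ with $|v_k|=1$. As $s\to0$, (2.3) gives $G_2(sv)=O(s^3)$ and $1-G_1(sv)=\frac12Q(v)s^2+O(s^4)$. Put $\theta=sv$ in (2.4), divide by $s^2$ and let $s\to0$. We obtain $4w\le Q(v)\le4\rho/\Lambda_N^2$. ∎

Let $P_s$ be the orthogonal projection of $\mathbb R^2$ onto the line spanned by $(\cos s,\sin s)$. Let $R_s=2P_s-I$ be the reflection in that line. Then $R_s0=0$ and $\|e_1-R_se_1\|=2|\sin s|$. For the family $S_j=R_{\theta_j}$ we have $d(e_1,\mathcal F)\le1$. Hence (1.4) with $w_k\ge w$ implies (2.4) for $G(\theta)=Te_1$.

**Lemma 2.5.** *Fix an admissible one-pass rule of length $N$, and let $G(\theta)=Te_1$ for $S_j=R_{\theta_j}$. Let $\lambda_k$ be the value $T(1)$ for $H=\mathbb R$, $S_j=I$ $(j<k)$ and $S_j=-I$ $(j\ge k)$. Then $G$ is a response and a trigonometric polynomial of degree at most $2$ in each variable, and*
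$$G(su_k)=P_se_1+\lambda_k(e_1-P_se_1). \tag{2.5}$$
*Consequently $Q(u_k)=1-\lambda_k^2$ and $\ell(u_k)=1-\lambda_k$.*

*Proof.* Each $S_j$ is evaluated once, so $Te_1$ is affine in the entries of each matrix $R_{\theta_j}$. These entries are $\pm\cos2\theta_j$ and $\sin2\theta_j$, which gives the claim about degrees. Clearly $G(0)=e_1$. Since $T$ is nonexpansive and $T0=0$, we have $\|G\|\le1$. The identity $R_0R_sR_0=R_{-s}$ gives $G(-\theta)=R_0G(\theta)$, which is the required parity.

Now let $\theta=su_k$. The mappings $S_j=R_0$ with $j<k$ fix $e_1$. By induction, $z_j=e_1$ and $S_jz_j-z_j=0$ for $j<k$. Replacing these mappings by $I$ therefore leaves $Te_1$ unchanged.

The new family consists of $I$ and $R_s$. Both act as $I$ on the range of $P_s$, and they act as $I$ and $-I$, respectively, on its kernel. This proves (2.5). The last assertion follows from
$$\|G(su_k)\|^2=1-(1-\lambda_k^2)\sin^2s,\qquad G_2(su_k)=(1-\lambda_k)\sin s\cos s.\qquad ∎$$

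If some $S_j$ equal $I$, the corresponding stages of (1.5) may be deleted. What remains is again an admissible one-pass rule. We use this without further comment.

### Proof of Theorem 1.2

The proof has five steps.

*Step 1. Part 1 holds.* By Lemma 2.5, $Q(u_k)\le1$. Apply Lemma 2.4 with $\rho=1$ and $w=1/\kappa$.

*Step 2. The harmonic rule satisfies an energy inequality.* We have
$$\sum_{n=1}^{k-1}\frac1{n(n+1)}=1-\frac1k ,$$
so all combinations in (1.6) are convex. The rule is therefore admissible.

Fix a consistent family, $p\in\mathcal F$ and $x\in H$. After a translation we may assume $x=0$. Put $v_k=S_kz_k$. Then
$$\sum_{k=1}^N(v_k-z_k)=\sum_{j=1}^N\Big(1-\sum_{n=1}^{N-j}\frac1{n(n+1)}\Big)v_j=\sum_{j=1}^N\frac{v_j}{N+1-j}=h_NTx .$$
The inequality $\|v_k-p\|\le\|z_k-p\|$ can be written as $\|v_k\|^2-\|z_k\|^2\le2\langle v_k-z_k,p\rangle$. Summing over $k$, we obtain
$$E:=\sum_{k=1}^N\|v_k\|^2-\sum_{k=1}^N\|z_k\|^2\le2h_N\langle x-Tx,x-p\rangle. \tag{2.6}$$

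*Step 3. The quantity $E$ controls every residual.* Define
$$\varphi_N(\theta)=\sum_{n=1}^N\frac{e^{in\theta}}{n(n+1)},\qquad\psi_N=1-|\varphi_N|^2,\qquad\Gamma_N=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\theta}{\psi_N(\theta)} .$$
Since $|\varphi_N|\le1-1/(N+1)$, we have $\psi_N\ge1/(N+1)$.

In the complexification of $H$, put $\hat v(\theta)=\sum_{k=1}^Ne^{ik\theta}v_k$. For $1\le k\le N$, the point $z_k$ is the $k$th Fourier coefficient of $\varphi_N\hat v$. Parseval's identity therefore gives
$$E\ge\frac1{2\pi}\int_{-\pi}^\pi\psi_N\|\hat v\|^2\,d\theta .$$
By the Cauchy–Schwarz inequality,
$$\|v_k\|^2\le\Big(\frac1{2\pi}\int_{-\pi}^\pi\|\hat v\|\,d\theta\Big)^2\le\Gamma_NE .$$

Each $z_k$ is a convex combination of $x=0$ and the $v_j$. Hence
$$\|x-S_kx\|\le\|v_k\|+\|S_kz_k-S_kx\|\le\|v_k\|+\|z_k\|\le2\sqrt{\Gamma_NE}.$$
Combine this with (2.6) and (2.2), and minimize over $p\in\mathcal F$. The result is $\kappa\le4h_N\Gamma_N$.

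*Step 4. We have $\Gamma_N\le\pi^{-2}\log N+O(1)$.* Let
$$\varphi(\theta)=\sum_{n=1}^\infty\frac{e^{in\theta}}{n(n+1)}=1+(e^{-i\theta}-1)\log(1-e^{i\theta}),\qquad\psi=1-|\varphi|^2 .$$
As $\theta\downarrow0$, we have $\log(1-e^{i\theta})=\log\theta-i\pi/2+O(\theta)$. It follows that
$$\varphi(\theta)=1-\tfrac\pi2\theta-i\theta\log\theta+O(\theta^2|\log\theta|),\qquad\psi(\theta)=\pi\theta+O(\theta^2\log^2\theta).$$
The function $\psi$ is continuous. It is positive on $(0,\pi]$, because the first two coefficients of $\varphi$ are positive. Consequently $\psi(\theta)\ge c\theta$ on $(0,\pi]$ for some $c>0$, and $1/\psi(\theta)-1/(\pi\theta)$ is integrable there.

From $|\varphi-\varphi_N|\le1/(N+1)$ we get $\psi_N\ge\psi-2/(N+1)$. Put $\theta_*=4/(c(N+1))$, which is less than $\pi$ for large $N$. On $[\theta_*,\pi]$ we have $\psi\ge4/(N+1)$, and so
$$\frac1{\psi_N}\le\frac1\psi+\frac4{(N+1)\psi^2}.$$
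On $[0,\theta_*]$ we use $1/\psi_N\le N+1$. Since $\psi_N$ is even,
$$\pi\Gamma_N\le\frac4c+\int_{\theta_*}^\pi\frac{d\theta}\psi+\frac1c=\frac1\pi\log N+O(1).$$
As $h_N=\log N+O(1)$, part 2 follows from Step 3.

*Step 5. Part 3 holds.* By appending stages with zero coefficients, we may assume that each $S_k$ occurs exactly $t$ times, at positions $n_1(k)<\dots<n_t(k)$.

We use two classical facts [16]. Among $r$ closed intervals, at least $\sqrt r$ are pairwise disjoint or at least $\sqrt r$ have a common point. Among $r$ distinct numbers in a sequence, at least $\sqrt r$ form a monotone subsequence. Apply the first fact to the intervals $[n_i(k),n_{i'}(k)]$, successively for each pair $i<i'$. Then apply the second to each $n_i$. We obtain a set $K\subset\{1,\dots,N\}$ with
$$|K|\ge N^{\varepsilon_t},\qquad\varepsilon_t=2^{-t(t+1)/2}.$$

For $k<k'$ in $K$, the order of $n_i(k)$ and $n_{i'}(k')$ depends only on $i$ and $i'$. For $i=i'$ this is monotonicity. For $i\ne i'$ there are two cases. If the corresponding intervals have a common point, all their left endpoints precede all their right endpoints. If they are disjoint, the order is that of $n_i(k)$ and $n_i(k')$.

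Set $S_k=I$ for $k\notin K$ and delete those stages. Let $\widetilde Q$ be the form attached by Lemma 2.5 to the remaining rule, which has length $t|K|$. The seminorm $\widetilde Q^{1/2}$ is at most $1$ on indicators of final segments of positions. It is therefore at most $2$ on indicators of intervals.

Let $A$ be a final segment of $K$. By the property of $K$, each set $n_i(A)$ lies entirely on one side of each set $n_{i'}(K\setminus A)$. Hence the smallest interval of remaining positions that contains $n_i(A)$ consists of positions belonging to $A$. The positions belonging to $A$ thus form a disjoint union of at most $t$ intervals.

Now take $S_k=R_{\theta_k}$ for $k\in K$. Then $\theta\mapsto Te_1$ is a response on $\mathbb R^K$. By the triangle inequality for $\widetilde Q^{1/2}$, its quadratic form is at most $4t^2$ on the indicator of each final segment of $K$. Lemma 2.4 gives $\kappa\ge\Lambda_{|K|}^2/(4t^2)$, which proves part 3. ∎

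### Proof of Proposition 1.4

*Step 1. The dyadic mapping.* Let $x_J$ be the point at which $U_J$ is evaluated during the computation of $Ux$. Thus $x_{\{1,\dots,N\}}=x$, $x_{J'}=x_J$ and $x_{J''}=U_{J'}x_J$. Put
$$r_J=\|x_J-Y_Jx_J\|,\qquad D_J=\|x_J-p\|^2-\|U_Jx_J-p\|^2 .$$
By (2.1),
$$D_J=(1-\varepsilon)\big(\|x_J-p\|^2-\|Y_Jx_J-p\|^2\big)+\varepsilon(1-\varepsilon)r_J^2 .$$
The expression in parentheses is nonnegative. It equals $D_{J'}+D_{J''}$ when $|J|>1$. For $J=\{1,\dots,N\}$ the identity gives
$$\|x-Ux\|^2=(1-\varepsilon)^2r_J^2\le\frac{1-\varepsilon}\varepsilon D=(d+1)D .$$
Iterating the identity down the tree gives
$$D\ge\varepsilon(1-\varepsilon)^{d+1}\sum_Jr_J^2\ge\frac1{3(d+2)}\sum_Jr_J^2 .$$

The vector $x_{\{k\}}-x$ is a sum of at most $d$ vectors $U_Jx_J-x_J$, for distinct intervals $J$ not containing $k$. Each of these has norm at most $r_J$. Therefore
$$\|x-S_kx\|\le r_{\{k\}}+2\|x_{\{k\}}-x\|\le\sqrt{1+4d}\,\Big(\sum_Jr_J^2\Big)^{1/2}.$$
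This proves part 1.

*Step 2. The products $V_m$.* Put $V_0=I$ and
$$D_i=\|V_{i-1}x-p\|^2-\|V_ix-p\|^2\ge0,\qquad E_m(x)=\sum_{i=1}^mD_i=\|x-p\|^2-\|V_mx-p\|^2 .$$
Let $2^{m-1}\le k<2^m$. Applying part 1 to $U_1,\dots,U_m$, we get
$$\begin{aligned}\|x-S_kx\|&\le\|V_{m-1}x-S_kV_{m-1}x\|+2\|V_{m-1}x-x\|\\&\le\sqrt{3(m+1)(4m-3)D_m}+2\sum_{i<m}\sqrt{iD_i}.\end{aligned}$$
Since $3(m+1)(4m-3)+2m(m-1)\le15m^2$, the Cauchy–Schwarz inequality yields
$$\|x-S_kx\|^2\le15m^2E_m(x). \tag{2.7}$$

*Step 3. The limit.* The nonzero differences $T_{n+1}-T_n$ are of the form $(\delta_m-\delta_{m+1})(V_m-I)$, and each $m$ occurs at most once. Since $\|V_mz-z\|\le2\|z-p\|$, condition (1.2) holds. The limit is $T=\sum_i(\delta_i-\delta_{i+1})V_i$.

The squared norm is convex and $E_i(x)$ is nondecreasing in $i$. Hence
$$\|x-p\|^2-\|Tx-p\|^2\ge\sum_i(\delta_i-\delta_{i+1})E_i(x)\ge\delta_mE_m(x).$$
Part 2 follows from this, (2.7) and (2.2). ∎

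### Proof of Theorem 1.3

*Step 1. Statement 1 implies statement 2.* Put
$$\delta'_m=\sup\{15i^2w_k:\ i\ge m,\ 2^{i-1}\le k<2^i\}.$$
These numbers are finite, positive and nonincreasing, and they tend to $0$. Apply Proposition 1.4 with $\delta_m=\delta_m'/\delta_1'$, and take $c=1/\delta_1'$.

Assume from now on that statement 2 holds. After rescaling the weights we may take $c=1$. For a finite set $A\subset\mathbb N$, let $\lambda(A)\in[-1,1]$ be the value $T(1)$ of the limit mapping when $H=\mathbb R$, $S_j=-I$ for $j\in A$, and $S_j=I$ otherwise. Put
$$\epsilon_N=\sup\{1-\lambda(A):A\text{ finite and nonempty},\ \min A>N\}.$$

*Step 2. We have $\epsilon_N\to0$.* The sequence $\epsilon_N$ is nonincreasing. If it does not tend to $0$, there are $\epsilon>0$ and finite sets $A_i$ with $\min A_i>i$ and $1-\lambda(A_i)\ge\epsilon$.

Let $\{g_i\}$ be an orthonormal basis of $\ell^2$. Define linear isometries $S_j$ by $S_jg_i=-g_i$ if $j\in A_i$, and $S_jg_i=g_i$ otherwise. This family is consistent. Since $S_1,\dots,S_n$ fix $g_n$, we have $T_ng_n=g_n$. On the other hand, $Tg_n=\lambda(A_n)g_n$. Thus $\|Tg_n-T_ng_n\|\ge\epsilon$ for every $n$. This is impossible, because (1.2) implies that $T_n\to T$ uniformly on the unit ball.

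*Step 3. We have $w_{2N}\Lambda_N^2\le2\epsilon_N$ for $N\ge2$.* Let $J=\{N+1,\dots,2N\}$. Take $S_j=R_{\theta_j}$ for $j\in J$ and $S_j=I$ otherwise. Along a subsequence of $n$, the rules evaluate the members of $J$ in one and the same order. Label the coordinates of $\theta$ in that order.

Along this subsequence, Lemma 2.5 applies to the functions $\theta\mapsto T_ne_1$. They lie in a fixed finite-dimensional space of trigonometric polynomials and converge pointwise to $G(\theta)=Te_1$. Hence $G$ lies in the same space and is a response. Passing to the limit in (2.5), we see that $G$ satisfies (2.5) with numbers $\lambda_k$ of the form $\lambda(A)$, $\emptyset\neq A\subset J$. Therefore
$$Q(u_k)=1-\lambda_k^2\le2(1-\lambda_k)\le2\epsilon_N .$$
Since the weights are nonincreasing, (2.4) holds with $w=w_{2N}$. Lemma 2.4 gives the claim.

Steps 2 and 3, together with the monotonicity of $w_k$, show that $w_k\log^2k\to0$. ∎

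### Proof of Theorem 1.5

*Step 1. Basic bounds for parts 1 and 3.* As in [1], Lemma 2.1 gives
$$\|x_{n+1}-p\|\le\|y_n-p\|\le(1-\nu\alpha_n)\|x_n-p\|+\alpha_n\|\gamma f(p)-\mu Fp\| .$$
So $x_n$, $y_n$ and $T_nx_n$ lie in the closed ball about $p$ of radius
$$r=\max\{\|x_1-p\|,\ \|\gamma f(p)-\mu Fp\|/\nu\}.$$
Let $M$ be the supremum of $\|\gamma f(u)-\mu Fv\|$ for $u,v$ in this ball. Then $\|y_n-T_nx_n\|\le M\alpha_n$. With $n_0=2/\nu$ we have $\alpha_n=n_0/(n+n_0)$.

*Step 2. Part 1 holds.* We follow the argument of Sabach and Shtern [17]. Put $a_n=\|x_{n+1}-x_n\|$. Since $T_n=T$ and $\beta_n=\beta$, Lemma 2.1 gives
$$a_{n+1}\le\|y_{n+1}-y_n\|\le\Big(1-\frac2{n+n_0+1}\Big)a_n+\frac{Mn_0}{(n+n_0)(n+n_0+1)} .$$
By induction,
$$a_n\le\frac{\max\{Mn_0,\ 2r(1+n_0)\}}{n+n_0}.$$

The point $x_{n+1}$ is within $M\alpha_n$ of $(1-\beta)Tx_n+\beta T^2x_n$. The latter is within $\beta\|x_n-Tx_n\|$ of $Tx_n$. Hence
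$$(1-\beta)\|x_n-Tx_n\|\le a_n+M\alpha_n\le C/n .$$
Finally, $\|x_n-S_kx_n\|^2\le2\kappa r\|x_n-Tx_n\|$, and Theorem 1.2 bounds $\kappa$ by an absolute multiple of $\log^2N$.

*Step 3. Part 2 holds.* Let $G$, $Q$ and $\ell$ be as in Lemma 2.5, and take $x_1=e_1$.

If $\ell=0$, then $\lambda_N=1$. The family $S_1=\dots=S_{N-1}=I$, $S_N=-I$ then gives $T=I$. So $x_n=e_1$ and $\|x_n-S_Nx_n\|=2$ for all $n$.

Suppose $\ell\ne0$. Take $v$ from Lemma 2.3 with $\rho=1$, and $k$ with $|v_k|=1$. Near $0$, the zero set of $G_2$ is a smooth hypersurface with tangent space $\ker\ell$. It therefore contains a curve $\theta(s)=sv+O(s^2)$. For $S_j=R_{\theta_j(s)}$ and small $s$, the mapping $T$ is linear and
$$Te_1=\zeta e_1,\qquad0<\zeta\le1,\qquad\zeta^2=1-Q(v)s^2+O(s^3).$$
The iterates are $x_j=c_je_1$, where $c_1=1$ and
$$c_{j+1}=(1-\beta_j+\beta_j\zeta)\big(\alpha_j+(1-\alpha_j)\zeta c_j\big).$$
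By induction $0<c_j\le1$ and $c_{j+1}\ge\zeta^2c_j$. Thus $c_n\ge\zeta^{2n}$.

Choose $s=\Lambda_N/\sqrt{8n}$. Since $\Lambda_N^2Q(v)\le4$, we have $\zeta^{2n}\ge e^{-1/2}-o(1)$ as $n\to\infty$. Therefore
$$\|x_n-S_kx_n\|=2c_n|\sin\theta_k(s)|\ge(1-o(1))\frac{\Lambda_N}{\sqrt{2en}} .$$
This proves part 2, because $\sqrt{2e}<3$.

*Step 4. Part 3 holds.* By Proposition 1.4, conditions (1.2) and (1.3) hold with $\operatorname{Fix}(T)=\mathcal F$. Strong convergence follows from Theorem 1.1.

By Step 1,
$$\|x_{j+1}-p\|^2\le\|y_j-p\|^2\le\|T_jx_j-p\|^2+2rM\alpha_j .$$
Sum over $n\le j<2n$, noting that these $\alpha_j$ add up to at most $n_0$. For some $j$ in this range we obtain
$$\|x_j-p\|^2-\|T_jx_j-p\|^2\le\frac{r^2+2rMn_0}{n}. \tag{2.8}$$

Let $k\le n/2$, and choose $i$ with $2^{i-1}\le k<2^i$. If $2^m-1\le j<2^{m+1}-1$, then $k\le j/2\le2^m-1$, so $i\le m$. Hence $V_i$ occurs in $T_j$ with coefficient $1/(i(i+1))$. By convexity, the left side of (2.8) is at least $E_i(x_j)/(i(i+1))$. Now (2.7) gives
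$$\|x_j-S_kx_j\|^2\le\frac{15\,i^3(i+1)(r^2+2rMn_0)}{n}.$$
Since $i\le1+\log_2k$, this is the stated estimate. ∎
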